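# A Short Proof of Correlation Crowding-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Fang (2026) analyze a two-key attention model in which gradient descent learns to attend to a cause and to ignore its spurious descendant. Their main theorem rests on twenty auxiliary results. We derive all of its conclusions from one application of Hoeffding's inequality and four short lemmas. Two monotone quantities control the first training stage, one drift inequality gives the max-margin expansion in the second, and one contraction settles the third. The printed hypotheses of the theorem cannot be satisfied, so we prove it under a satisfiable form of them. We also state two provisos that the original argument uses tacitly, and show that together they are necessary and sufficient for its max-margin conclusion.

## 1 Introduction

A predictor trained on a causal chain $x\to y\to z$ can draw information about $y$ from the cause $x$ or from the descendant $z$. Only the first source is reliable when the mechanism producing $z$ changes. Zhang, Zhang and Fang (2026), henceforth ZZF, describe a regime in which gradient descent (GD) selects the cause unaided, and call it Correlation Crowding-Out (CCO). Their Theorem 1 follows three stages. The prediction head picks up a dominant causal coordinate, attention moves to the causal token, and the head then recovers the true weights.

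Their proof estimates hitting times in the first stage, adapts a long case analysis of Soudry et al. (2018) in the second, and separates growth, local convergence and refinement in the third. This raises a question:

*How little must be known about the trajectory to establish CCO?*

One observation per stage suffices.

1. The ratio $w_j^2/w_1$ decreases and the product $w_jw_1$ increases. This confines the non-dominant weights without any estimate of how long the stage lasts.
2. The distance from the query to the max-margin ray has an inward drift. An upper bound on the gradient weights is enough to show this. No tail expansion of the loss or limiting offset is needed.
3. On the support, $1/w_j-1$ contracts at a uniform rate, both near zero and near the solution.

### 1.1 Our Contribution

- We give a short, self-contained proof of ZZF's Theorem 1, with the same algorithm, initialization, error rates and probability.
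- We repair its hypotheses and determine exactly when its bounded-residual conclusion holds.

Numbered references to ZZF follow their submitted version. Their generalization bounds, which they deduce from Theorem 1, are not treated here.

## 2 Related Work

**Implicit Bias.** Soudry et al. (2018) prove the expansion $\hat u\log t+O(1)$ for losses with tight exponential tails on nondegenerate data. We borrow their idea of differencing the squared residual and expanding $\hat u$ in support vectors. They center the residual at an offset that matches the dual variables. Ji and Telgarsky (2021), for the exponential loss, center at the minimizer of an auxiliary risk. Our Lemma 5 needs neither construction. For attention, Ataee Tarzanagh et al. (2023) prove local convergence to max-margin directions and point out that global convergence can fail with several inputs. Example 7 shows such a failure in the CCO model.

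**Quadratic Parameterization.** Vaškevičius et al. (2019) prove sparse recovery from small initialization. Like ZZF, we use their separation of the support from a slowly growing remainder. Taking reciprocals is the classical way to solve the logistic equation, and Gidel et al. (2019) apply it to discrete GD for linear networks. Lemma 6 carries this device through noise and coupling between coordinates. We know of no proof of the CCO theorem other than that of ZZF.

## 3 Theoretical Analysis of Correlation Crowding-Out

### 3.1 Problem Setup

#### 3.1.1 Data Generative Process

Let $d\ge2$. The sample consists of $n$ independent copies $(x^i,y^i,z^i)$ of
$$y=x^\top (w^*)^{\odot2}+\epsilon,\qquad z=f(y)+\xi .$$
Here $f$ is Lipschitz, $\xi\perp y$, and $\epsilon\perp x$ has mean zero and variance $\sigma^2>0$. The vector $w^*\in\{0,1\}^d$ has support $S\ni1$, with $|S|\le r\le d$. The second moments are
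$$\mathbb E[xx^\top]=\operatorname{diag}(H_1,\dots,H_d)=\operatorname{diag}(a,1,\dots,1),\qquad a>0.$$
Almost surely $\|x\|_\infty\le B_x$, $\|z\|_\infty\le B_z$ and $|\epsilon|\le B_\epsilon$. Let $B$ be a common bound for $B_x$, $B_z$ and $|y|$. Since $\mathbb Ey^2=a+|S|-1+\sigma^2$,
$$|S|\le 1+B^2,\qquad \sigma\le B. \tag{1}$$

#### 3.1.2 Model Architecture

The two tokens carry distinct positional encodings, with difference $\mathbf s\neq0$. For a query $v$ and a head $w$, put
$$u_i=(\mathbf s,\ x^i-z^i),\quad p_i=\frac1{1+e^{-u_i^\top v}},\quad h^i=p_ix^i+(1-p_i)z^i,\quad \theta=w^{\odot 2}.$$
The loss is $\mathcal L_n=\frac1{2n}\sum_i(y^i-\theta^\top h^i)^2$. We omit the positional block of the head, which starts at zero and stays there. Algorithm 1 of ZZF reads
$$w_j\leftarrow w_j(1+\eta_t g_j),\quad g=\frac1n\sum_i(y^i-\theta^\top h^i)h^i,\qquad v\leftarrow v-\beta_t\nabla_v\mathcal L_n .$$
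It starts from $v=0$ and $w=\alpha\mathbf 1$, where
$$\delta=\sqrt{\log d/n},\qquad \alpha=\sigma\delta/d^3 .$$
Stage 1 uses stepsizes $(\eta,0)$ until the first time $T_1$ at which $w_1\ge\frac14$. Stage 2 uses $(0,\beta)$ for $T_2$ steps. Stage 3 uses $(\eta,0)$ for $T_3$ steps.

The max-margin vector $\hat u$ minimizes $\|v\|$ subject to $u_i^\top v\ge1$ for all $i$. It exists because $(\mathbf s/\|\mathbf s\|^2,0)$ is feasible. The *support vectors* are the $u_i$ with $u_i^\top\hat u=1$. By the KKT conditions,
$$\hat u=\sum_{i\in I}\lambda_iu_i,\qquad \lambda_i>0, \tag{2}$$
where $I$ indexes some of the support vectors.

#### 3.1.3 Dominant-Coordinate Condition

Write $s_j^{\rm eff}=\mathbb E[y(x_j+z_j)]$, $m_{1j}=\mathbb E[(x_1+z_1)(x_j+z_j)]$ and $m_1=m_{11}$.

**Condition 1.** $s_1^{\rm eff}>\frac{2}{15}m_1+\max_{j>1}\big(4|s_j^{\rm eff}|+\frac18|m_{1j}|\big)$.

**Condition 2.** For constants $\tau_1,\tau_2>0$, every sample satisfies

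- (i) $|x_1^i-z_1^i|\ge\tau_1$;
- (ii) $\operatorname{sgn}(x_1^i-z_1^i)=\operatorname{sgn}(x_1^i)$;
- (iii) $\frac34|x_1^i|\ge|y^i-x_1^i|+\tau_2$.

These differ from the printed conditions in two places. First, ZZF write $m_{1j}$ in Condition 1, but their inequality (7) uses it as a magnitude. Second, their (iii) is $\frac34|x_1^i|\ge rB_x+B_\epsilon+\tau_2$. This contradicts $|x_1^i|\le B_x$, so the printed theorem is vacuously true. We make no use of that fact. Our (iii) is the weaker, satisfiable inequality that their Lemma 9 needs. If it holds almost surely then $|y|\le2B_x$, so the bound $B$ hides no dependence on $r$.

### 3.2 Main Result

The constants $c,C>0$ may change from line to line. They depend only on $a$, $B$, $B_\epsilon/\sigma$, $s_1^{\rm eff}$, $\tau_1$ and $\tau_2$. We take positive stepsizes with
$$\eta\le\min\Big\{\frac1{s_1^{\rm eff}},\frac1{8a},\frac18\Big\},\qquad \beta\le\frac1\Lambda, \tag{3}$$
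where $\Lambda$ is a Lipschitz constant of $\nabla_v\mathcal L_n$ in Stage 2. The restrictions in ZZF's Theorems 3 and 8 and Lemmas 12 and 22 imply (3).

Every residual is bounded over a finite horizon, so we ask for a bound independent of $T_2$. Let $v^t$ and $p_i^t$ be the query and the gates after $t$ steps of Stage 2, continued indefinitely. Counting the steps of the other stages would shift $\log t$ only by a bounded amount. Set
$$p_*=\inf_{i,t}p_i^t .$$
Call the sample *regular* if (2) can be chosen so that $\operatorname{span}\{u_i:i\in I\}$ contains every support vector.

**Theorem 1 (Mechanism of CCO).** *Assume Condition 1, (3) and $\delta\le c$. There is an event of probability at least $1-d^{-2}$ on which the following holds whenever Condition 2 is met and $p_*>0$.*

*(a) If*
$$T_2\ge\frac{Cn}{\beta\|\mathbf s\|^2p_*^2}\cdot\frac{d^2}{\sigma\delta},\qquad C\log\frac1\alpha\le\eta T_3\le\frac c\delta, \tag{4}$$
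*then the final iterate satisfies $p_i\ge1-d^{-2}$ for all $i$, and*
$$|w_j-w_j^*|\le C\sigma\sqrt{\frac{\log d}n}\quad(j\in S),\qquad |w_j-w_j^*|\le\frac1d\quad(j\notin S).$$

*(b) We have $v^t=\hat u\log t+\rho^t$ with $\|\rho^t\|=O(\sqrt{\log t})$ as $t\to\infty$. If the sample is regular, then $\sup_t\|\rho^t\|<\infty$.*

As in ZZF, the bounds on $\rho^t$ may depend on the sample. The next result shows that the two provisos are easy to secure and exclude no case in which the residual is bounded.

**Proposition 2.** *Work on the event of Theorem 1, under Condition 2.*

1. *If $\|\mathbf s\|^2\ge d(B_x+B_z)^2$, then $p_*=\frac12$.*
2. *If $x-z$ has a density, then the sample is almost surely regular.*
3. *If $v^t-\hat u\log t$ is bounded, then $p_*>0$ and the sample is regular.*

## 4 Further Discussion

**Stage Lengths.** ZZF prescribe
$$T_2\asymp\exp\sqrt{\|\mathbf s\|^2+d(B_x+B_\xi)^2},\qquad T_3\asymp\frac1\eta\log\frac n{\sigma^2\log(dr)},$$
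where $B_\xi$ bounds $\|\xi\|_\infty$. Fix $\sigma$ and let $d$ grow.

Since $B_x\ge1$, this $T_2$ is at least of order $e^{\sqrt d}$. It satisfies (4) whenever $n/(\beta\|\mathbf s\|^2p_*^2)=e^{o(\sqrt d)}$. For larger $n$, (4) lets $T_2$ grow with $n$, as ZZF's own Theorem 8 does.

This $T_3$ satisfies (4), with a suitable constant, whenever $n\ge d^\nu$ for a fixed $\nu>0$. For smaller $n$ the length in (4) is the correct one if $|S|\ge2$. Indeed, the proofs below show that a second active weight enters Stage 3 below $\sqrt\alpha$ and grows by a factor of at most $1+2\eta$ per step. If $|S|=1$, the error $E$ in Lemma 6 starts at most $3$, and the printed length suffices. The window for $T_3$ is nonempty once $n\gtrsim\log^3d$, which is the order required in ZZF's Lemma 13.

**Role of Positional Encodings.** In their Lemma 11, ZZF infer from a vanishing gradient that all logits tend to $+\infty$. The gradient of a softmax gate also vanishes at $-\infty$, and Example 7 shows that a gate can indeed settle on the descendant. Encodings as in Proposition 2(1) prevent this. They have the size $\|\mathbf s\|^2\asymp d$ that ZZF suggest for generalization.

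## 5 Conclusion

The CCO mechanism follows from a comparison of growth rates, a drift inequality and a contraction. The argument gives explicit stage lengths. It also identifies the two ways in which the bounded-residual expansion can fail: a gate collapses, or the support vectors are degenerate.

## A Appendix

### A.1 Proof of Theorem 1

By Hoeffding's inequality, the sample mean of a variable bounded in absolute value by $M$ is within $4M\delta$ of its expectation, except with probability $2d^{-8}$. Apply this to all products of two entries of $(x,y,z)$ and to each $\epsilon x_j$. There are at most $7d^2$ variables, and $14d^{-6}\le d^{-2}$. Hence, with probability at least $1-d^{-2}$,
$$\text{all empirical second moments of }(x,y,z)\text{ have error}\le C\delta,\qquad \Big\|\frac1n\sum_i\epsilon^ix^i\Big\|_\infty\le C\sigma\delta. \tag{5}$$
The rest of the proof is deterministic. By (1), $d\alpha\le\sigma\delta\le B\delta$, and we take $\delta$ sufficiently small throughout.

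#### A.1.1 Stage 1

**Lemma 3.** *Stage 1 terminates, with $\frac14\le w_1\le\frac12$ and $\alpha^2\le w_j\le\sqrt\alpha$ for all $j>1$.*

*Proof.* We show by induction that the weights stay positive and
$$w_j^2/w_1\le\alpha,\qquad w_jw_1\ge\alpha^2\qquad(j>1). \tag{6}$$
Initially both are equalities. Suppose that (6) holds and $w_1<\frac14$. Then $\theta_1<\frac1{16}$ and $\sum_{j>1}\theta_j\le d\alpha$. Since $h^i=(x^i+z^i)/2$, (5) gives
$$\big|g_j-\tfrac12s_j^{\rm eff}+\tfrac14m_{1j}\theta_1\big|\le C\delta\qquad(1\le j\le d).$$
Put $\kappa=\frac12s_1^{\rm eff}-\frac1{64}m_1$. Condition 1 implies $\kappa\ge\frac13s_1^{\rm eff}>0$ and $\frac12|s_j^{\rm eff}|+\frac1{64}|m_{1j}|\le\kappa/4$ for $j>1$. Therefore
$$0.9\kappa\le g_1\le s_1^{\rm eff},\qquad |g_j|\le0.3\kappa\le g_1/3\quad(j>1).$$
With $q=\eta g_1\in(0,1]$, we obtain
$$(1+\eta g_j)^2\le(1+q/3)^2\le1+q,\qquad (1+\eta g_j)(1+q)\ge(1-q/3)(1+q)\ge1 .$$
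So positivity and (6) persist. Each step multiplies $w_1$ by a factor in $[1+0.9\eta\kappa,\,2]$. The stage therefore ends with $w_1\in[\frac14,\frac12]$, and (6) gives the other bounds. ∎

#### A.1.2 Stage 2

**Lemma 4.** *There are numbers $k_i^t\in[c,C]$ such that*
$$v^{t+1}=v^t+\sum_i\gamma_i^tu_i,\qquad \gamma_i^t=\frac\beta n\,k_i^t\,p_i^t(1-p_i^t). \tag{7}$$
*If $p_*>0$, then $1-p_i^t\le Cn/(\beta\|\mathbf s\|^2p_*^2\,t)$ for all $i$ and all $t\ge1$.*

*Proof.* Write $y^i-\theta^\top h^i=R_i+(1-p_i)D_i$, with $R_i=y^i-\theta^\top x^i$ and $D_i=\theta^\top(x^i-z^i)$. By Lemma 3, $\theta_1\in[\frac1{16},\frac14]$, and $R_i$ and $D_i$ lie within $Cd\alpha$ of
$$(1-\theta_1)x_1^i+(y^i-x_1^i)\qquad\text{and}\qquad\theta_1(x_1^i-z_1^i),$$
respectively. By Condition 2, both have the sign of $x_1^i$, with $\tau_2/2\le|R_i|\le 3B$ and $\tau_1/32\le|D_i|\le 3B$. Differentiating the loss gives (7) with $k_i=D_iR_i+(1-p_i)D_i^2\in[c,C]$.

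Consider the excess loss
$$F=\mathcal L_n-\frac1{2n}\sum_iR_i^2=\frac1n\sum_i(1-p_i)\Big(D_iR_i+\tfrac12(1-p_i)D_i^2\Big)>0 .$$
Every $u_i$ has the same positional block $\mathbf s$. Keeping only that block of the gradient, we get along the trajectory
$$\|\nabla F\|\ge\frac{\|\mathbf s\|}n\sum_ik_ip_i(1-p_i)\ge\|\mathbf s\|\,p_*F .$$
As $\beta\le1/\Lambda$, a gradient step lowers $F$ by at least $\frac\beta2\|\nabla F\|^2$. Thus $F_{t+1}\le F_t-\omega F_t^2$, where $\omega=\frac12\beta\|\mathbf s\|^2p_*^2$. It follows that $1/F_{t+1}\ge1/F_t+\omega$, so $F_t\le1/(\omega t)$. Finally, $1-p_i^t\le CnF_t$. ∎

In the next lemma, $K$ denotes constants that may depend on anything except $t$.

**Lemma 5.** *Suppose that $v^{t+1}=v^t+\sum_i\gamma_i^tu_i$ and that, for all $i$ and all $t\ge1$,*
$$0\le\gamma_i^t\le Ke^{-u_i^\top v^t},\qquad u_i^\top v^t\ge\log t-K .$$
*Then $v^t-\hat u\log t=O(\sqrt{\log t})$. For a regular sample this difference is bounded.*

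*Proof.* Let $L_t=\sum_{k=1}^{t-1}1/k\in[\log t,\,1+\log t]$. It suffices to bound $\varrho^t=v^t-L_t\hat u$. Its increment $\sum_i\gamma_i^tu_i-\hat u/t$ has norm at most $K/t$.

Put $q_i=u_i^\top\varrho^t$. Since $u_i^\top v^t\ge\log t+q_i$,
$$\gamma_i^tq_i\le\frac Kt\,e^{-q_i}\max\{q_i,0\}\le\frac Kt .$$
For $i\in I$ we have $q_i=u_i^\top v^t-L_t\ge-K$, and hence $q_i\ge|q_i|-2K$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{u_i:i\in I\}$. The function $\sum_{i\in I}\lambda_i|u_i^\top\cdot|$ is a norm on $V$. So (2) gives, for some $\mu>0$ independent of $t$,
$$\hat u^\top\varrho^t=\sum_{i\in I}\lambda_iq_i\ge\mu\|P\varrho^t\|-K .$$
Expanding the square now yields the drift inequality
$$\|\varrho^{t+1}\|^2\le\|\varrho^t\|^2+\frac{K-2\mu\|P\varrho^t\|}t . \tag{8}$$
Dropping the negative term and summing proves the first claim.

By that claim, $\gamma_i^t\le t^{-u_i^\top\hat u+o(1)}$, which is summable unless $u_i$ is a support vector. For a regular sample, choose (2) so that all support vectors lie in $V$. Then $\varrho^t-P\varrho^t=v^t-Pv^t$ has summable increments and is bounded. So (8) holds with $\|\varrho^t\|$ in place of $\|P\varrho^t\|$, after enlarging $K$. Thus $\|\varrho^t\|$ cannot increase while it exceeds $K/(2\mu)$. Its increments are bounded, so it is bounded. ∎

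#### A.1.3 Stage 3

**Lemma 6.** *Start from the weights of Lemma 3, with $1-p_i\le\sigma\delta$ for all $i$. After $t\le c/(\eta\delta)$ steps,*
$$|w_j-1|\le2\alpha^{-2}e^{-c\eta t}+C\sigma\delta\quad(j\in S),\qquad 0<w_j\le2\sqrt\alpha\quad(j\notin S).$$

*Proof.* We maintain by induction that $0<w_j\le2$ on $S$ and $0<w_j\le2\sqrt\alpha$ off $S$. For $j\in S$ put $e_j=1/w_j-1$, and let $E=\max_{j\in S}|e_j|$. Then $1-\theta_j=w_j(1+w_j)e_j$, so $|1-\theta_j|\le\min\{6E,3\}$.

By (1), $\|\theta\|_1\le C$. Replacing $h^i$ by $x^i$ therefore changes each $g_j$ by at most $C\sigma\delta$. After this replacement $g$ becomes
$$\frac1n\sum_ix^i(x^i)^\top(w^*-\theta)+\frac1n\sum_i\epsilon^ix^i .$$
Using (5), (1) and $\sum_{j\notin S}\theta_j\le4\sigma\delta$, we obtain
$$g_j=H_j(w_j^*-\theta_j)+b_j,\qquad |b_j|\le C\delta\|\theta-w^*\|_1+C\sigma\delta\le C\delta\min\{E,1\}+C\sigma\delta . \tag{9}$$

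Off $S$, this gives $|g_j|\le C\delta$. So $w_j$ stays positive, and after $t\le c/(\eta\delta)$ steps it is at most $\sqrt\alpha\,e^{C\eta\delta t}\le2\sqrt\alpha$.

On $S$, we have $|b_j|\le H_j/2$ and $\eta H_j\le\frac18$, so $\eta g_j\in[-\frac7{16},\frac3{16}]$. The weights stay positive. A weight below $\frac32$ cannot pass $2$ in one step, and a weight in $[\frac32,2]$ has $g_j<0$. This closes the induction.

For $j\in S$, set $\eta_j'=\eta/(1+\eta g_j)\in[\eta/2,2\eta]$. One step sends $e_j$ to
$$e_j^+=e_j-\eta_j'\frac{g_j}{w_j}=\Big(1-\eta_j'\big[H_j(1+w_j)+b_j\big]\Big)e_j-\eta_j'b_j .$$
The square bracket lies in $[H_j/2,\,7H_j/2]$, so the coefficient of $e_j$ lies in $[0,\,1-\eta H_j/4]$. By (9), for small $\delta$,
$$E^+\le(1-c\eta)E+C\eta\sigma\delta .$$
Initially $E\le\alpha^{-2}$. Iterating and using $|w_j-1|=w_j|e_j|\le2E$ finishes the proof. ∎

*Proof of Theorem 1.* By Lemma 4 and (4), Stage 2 ends with $1-p_i\le\sigma\delta/d^2\le d^{-2}$, and Stage 3 leaves the gates unchanged. Apply Lemma 6 at $t=T_3$. By (4), $\alpha^{-2}e^{-c\eta T_3}\le\alpha\le\sigma\delta$. Also $2\sqrt\alpha=2\sqrt{\sigma\delta}\,d^{-3/2}\le1/d$. This proves (a).

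For (b), note that $p_i^t(1-p_i^t)\le e^{-u_i^\top v^t}\le(1-p_i^t)/p_*$. Lemma 4 therefore supplies both hypotheses of Lemma 5. ∎

### A.2 Proof of Proposition 2

(1) The hypothesis gives $u_i^\top u_k\ge0$ for all $i,k$. By (7), $v^t$ is a nonnegative combination of the $u_k$. So every logit is nonnegative, and all are zero at $t=0$.

(2) The vector $\hat u$ is the unique element of $\operatorname{span}\{u_i:i\in I\}$ with $u_i^\top\hat u=1$ for all $i\in I$. For each of the finitely many choices of $I$, it is thus a fixed function of $(u_i)_{i\in I}$.

Suppose its last $d$ coordinates are not all zero. For $k\notin I$, the equation $u_k^\top\hat u=1$ then confines the independent vector $x^k-z^k$ to a hyperplane. This has probability zero, so $I$ indexes all support vectors.

Otherwise $\sum_{i\in I}\lambda_i(x^i-z^i)=0$. Almost surely, any $d$ or fewer of these differences are linearly independent, and any $d+1$ are affinely independent. Hence $|I|\ge d+1$, and $(u_i)_{i\in I}$ spans $\mathbb R\mathbf s\times\mathbb R^d$, which contains every $u_k$.

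(3) A bounded residual gives $u_i^\top v^t=(u_i^\top\hat u)\log t+O(1)\to\infty$, so $p_*>0$. By (7), $\gamma_i^t\asymp t^{-u_i^\top\hat u}$. Now write
$$\frac{v^t}{\log t}=\sum_i\Big(\frac1{\log t}\sum_{k<t}\gamma_i^k\Big)u_i .$$
The coefficients of the support vectors stay between two positive constants, and the other coefficients tend to zero. A subsequential limit expresses $\hat u$ as a positive combination of all the support vectors. ∎

### A.3 Example

**Example 7 (Conditions 1 and 2 alone do not drive the gates to one).** Let $x_1=-8$ with a small fixed probability $\pi$, and $x_1=2$ otherwise. Let $x_2,\dots,x_d$ and $4\epsilon$ be uniform signs, independent of each other and of $x_1$. Set
$$y=x_1+\epsilon,\qquad f=0,\qquad z=\xi=(0,x_2,\dots,x_d).$$
Then $\xi\perp y$, as the model requires. We have $s_1^{\rm eff}=m_1=a$ and $s_j^{\rm eff}=m_{1j}=0$ for $j>1$, so Condition 1 holds. Condition 2 holds with $\tau_1=\tau_2=1$. With large encodings, Theorem 1 applies by Proposition 2(1).

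Now take $\|\mathbf s\|=2$ and work on the event (5). Each $u_i$ equals $u_+=(\mathbf s,2,0,\dots,0)$ or $u_-=(\mathbf s,-8,0,\dots,0)$. Let $\ell_\pm=u_\pm^\top v$, and let $G_\pm$ be the sum of the $\gamma_i^t$ over each class. By (7), one step gives
$$\Delta\ell_+=8G_+-12G_-,\qquad \Delta(\ell_++\ell_-)=-4G_++56G_- .$$

Suppose that $0\le\ell_+\le-\ell_-$, as is true initially. The quantity $p(1-p)$ decreases with the absolute value of the logit. Hence $G_-/G_+\le Cn_-/n_+$, where $n_\pm$ are the class sizes. By the explicit bounds on $R_i$ and $D_i$ in Lemma 4, this $C$ does not depend on $\pi$.

For small $\pi$, we have $0<Cn_-/n_+\le\frac1{14}$ with probability tending to one as $n\to\infty$. In that case $\ell_+$ increases and $\ell_++\ell_-$ does not, so $0\le\ell_+\le-\ell_-$ persists. Every sample with $x_1=-8$ therefore has $p_i^t\le\frac12$ for all $t$, whatever the stepsize $\beta$.
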